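\documentclass[onecolumn,10pt]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\eye}{\matr{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Done}{\mathcal{D}^{(1)}_\perp}
\newcommand{\Dtwo}{\mathcal{D}^{(2)}_\perp}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{A short proof of the stability conditions for droop-controlled inverters in lossless power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a power grid formed by droop-controlled inverters, stability depends jointly on the network, the operating point, and the control gains.
For lossless grids with positive gains, time constants, and voltages, B\"ottcher, Rydin Gorj\~ao, and Witthaut characterized linear stability by the definiteness of a symmetric reduced Jacobian, or equivalently of one of its diagonal blocks and the associated Schur complement.
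We give a short and self-contained proof of this characterization.
First, we write the characteristic polynomial of the full Jacobian, up to a constant, as $\det(\mu\eye-\matr S+\mu^2\matr\Theta)$, where $\matr S$ is congruent to the reduced Jacobian and $\matr\Theta$ is positive semi-definite.
The zero mode, stability, and instability then take a few lines each, without a Lyapunov function, an inertia theorem, or a homotopy of complex zeros.
Second, we obtain the Schur complement conditions by completing squares.
Last, we recover the explicit bounds for grids with non-negative line susceptances.
One of them needs a corrected term, as a two-inverter example shows.
\end{abstract}

\maketitle

\section{Introduction}

Wind turbines, solar panels, and batteries exchange power with the grid through inverters, whose response to a disturbance is set by a control law.
Droop control ties the frequency to the active power and the voltage magnitude to the reactive power~\cite{Schiffer2014}.
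The network couples these two loops, so an operating point can be unstable although each loop is stable by itself.

B\"ottcher, Rydin Gorj\~ao, and Witthaut~\cite{Boettcher2023} described this interplay exactly for lossless grids of arbitrary topology.
Their central result, Lemma~2 of Ref.~\cite{Boettcher2023}, gives two pairs of definiteness conditions, each necessary and sufficient for linear stability.
It parallels a result for synchronous machines by Sharafutdinov \textit{et al.}~\cite{Sharafutdinov2018}.
The substantial step is their Lemma~1, which replaces the non-symmetric Jacobian by a smaller symmetric matrix.

Three methods have been used for a step of this kind.
Ref.~\cite{Boettcher2023} constructs a Lyapunov function and appeals to the stability and instability theorems of Lyapunov.
The derivative of that function is only semi-definite, so a complete argument also has to examine the motions on which it vanishes and to factor out the global phase shift.
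For a related model, Nishino \textit{et al.}~\cite{Nishino2025} combine an energy function with the inertia theorem of Ostrowski and Schneider.
Most recently, Ba\v{c}i\'c \textit{et al.}~\cite[Theorem~1]{Bacic2026} proved the reduction for a much larger class of devices.
They divide the trivial zero out of the characteristic function and deform the system into a symmetric first-order one.
They then show that no zero crosses the imaginary axis or escapes to infinity, so that the number of zeros in the right half-plane is conserved.

This article shows that, for the model of Ref.~\cite{Boettcher2023}, the comparison with a symmetric first-order system can be made directly.
After a diagonal rescaling, the two eigenvalue problems differ by a single term $\mu^2\matr\Theta$ with $\matr\Theta$ positive semi-definite.
Being of second order, this term does not affect whether zero is a simple eigenvalue.
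Being semi-definite, it can neither create nor remove an instability.
Apart from basic linear algebra, the proof uses the intermediate value theorem once.

The individual tools are classical.
The reduction is a relative of the Kelvin--Tait--Chetaev theorem of mechanics, see Ref.~\cite{Bernstein1995} for the stability of damped second-order systems.
Testing a quadratic eigenvalue problem against its eigenvector and following the eigenvalues of a symmetric matrix polynomial along the real axis are both standard~\cite{Tisseur2001,Gohberg1982}.
Quadratic eigenvalue equations have been used for the swing equation~\cite{Coletta2016,Gholami2020}, and in Ref.~\cite{Gorjao2019} to exclude real growing modes in the presence of voltage dynamics.
The Schur complement step is also standard~\cite{Albert1969} and is in substance that of Ref.~\cite{Boettcher2023}.
Our contribution is to arrange these tools around one identity, which settles both directions and the degenerate case.

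We recall the model in Sec.~\ref{sec:model} and prove the reduction in Sec.~\ref{sec:linear}.
Sec.~\ref{sec:explicit} completes the proof of the main theorem and derives the explicit bounds.
In Sec.~\ref{sec:test}, we test the statements on two inverters.
The proof of the main theorem consists of Secs.~\ref{sec:reduced} and~\ref{sec:schur} alone.

\section{Modeling a lossless inverter-based grid}
\label{sec:model}

We use the model and notation of Refs.~\cite{Schiffer2014,Boettcher2023}.
Inverter $j=1,\ldots,N$ has phase angle $\delta_j$, frequency $\omega_j$, and voltage magnitude $E_j$, which evolve according to
\begin{equation}\label{eq:model}
\begin{aligned}
 \dot\delta_j&=\omega_j,\\
 \tau_j\dot\omega_j&=-\omega_j+\omega^{\rm d}-\kappa_j\,(P_j^{\rm el}-P_j^{\rm d}),\\
 \tau_j\dot E_j&=-E_j+E_j^{\rm d}-\chi_j\,(Q_j^{\rm el}-Q_j^{\rm d}).
\end{aligned}
\end{equation}
The superscript ${\rm d}$ marks set points.
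The time constants $\tau_j$ and the droop gains $\kappa_j,\chi_j$ are positive and may vary from node to node.
A lossless network with real symmetric susceptance matrix $\matr B$ draws the active and reactive powers
\begin{equation}\label{eq:flows}
 P_j^{\rm el}=\sum_{\ell=1}^N E_jE_\ell B_{j,\ell}\sin\delta_{j,\ell},\qquad
 Q_j^{\rm el}=-\sum_{\ell=1}^N E_jE_\ell B_{j,\ell}\cos\delta_{j,\ell},
\end{equation}
where $\delta_{j,\ell}=\delta_j-\delta_\ell$.

An equilibrium is a solution with constant voltages and a common constant frequency, viewed in the co-rotating frame.
We fix one such equilibrium $(\delta_j^\circ,\omega_j^\circ,E_j^\circ)$ with all $E_j^\circ>0$.
No restriction is placed on the phase differences.

\section{Linear stability analysis}
\label{sec:linear}

\subsection{The linearized dynamics}

Define $N\times N$ matrices $\matr\Lambda$, $\matr A$, and $\matr H$ by the following entries, where $j\ne\ell$:
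\begin{equation}\label{eq:matrices}
\begin{aligned}
 \Lambda_{j,\ell}&=-E_j^\circ E_\ell^\circ B_{j,\ell}\cos\delta^\circ_{\ell,j},
 &\qquad \Lambda_{j,j}&=-\textstyle\sum_{k\ne j}\Lambda_{j,k},\\
 A_{j,\ell}&=-E_\ell^\circ B_{j,\ell}\sin\delta^\circ_{\ell,j},
 & A_{j,j}&=-\textstyle\sum_{k\ne j}A_{j,k},\\
 H_{j,\ell}&=B_{j,\ell}\cos\delta^\circ_{\ell,j},
 & H_{j,j}&=2B_{j,j}+\textstyle\sum_{k\ne j}H_{j,k}E_k^\circ/E_j^\circ .
\end{aligned}
\end{equation}
Thus $\matr\Lambda$ and $\matr H$ are symmetric, and $\matr\Lambda\vec 1=\matr A\vec 1=\vec 0$.
Let $\matr E$, $\matr T$, $\matr K$, $\matr X$ be the diagonal matrices with entries $E_j^\circ$, $\tau_j$, $\kappa_j$, $\chi_j$, and set
\begin{equation}
 \tilde{\matr H}=\matr H-\matr X^{-1}\matr E^{-1},\qquad \matr R=\matr T^{-1}\matr X\matr E .
\end{equation}

We write $(\vec\xi,\vec\nu,\vec\epsilon)$ for the deviations of the angles, frequencies, and voltages from the equilibrium.
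By Eq.~\eqref{eq:flows}, the active powers change to first order by $\matr\Lambda\vec\xi-\matr A^\top\vec\epsilon$ and the reactive powers by $-\matr E(\matr A\vec\xi+\matr H\vec\epsilon)$.
The Jacobian of Eq.~\eqref{eq:model} is therefore
\begin{equation}\label{eq:J}
 \matr J=\begin{pmatrix}
 \matr 0&\eye&\matr 0\\
 -\matr T^{-1}\matr K\matr\Lambda&-\matr T^{-1}&\matr T^{-1}\matr K\matr A^\top\\
 \matr R\matr A&\matr 0&\matr R\tilde{\matr H}
 \end{pmatrix}.
\end{equation}
It annihilates the global phase shift $(\vec 1,\vec 0,\vec 0)$.
As in Ref.~\cite{Boettcher2023}, stability refers to the other $3N-1$ eigenvalues, counted with multiplicity.

\begin{defn}\label{def:stab}
The equilibrium is linearly stable if zero is an algebraically simple eigenvalue of $\matr J$ and every other eigenvalue has a negative real part.
\end{defn}

We also use the subspaces $\Done=\{\vec\xi\in\mathbb R^N:\vec 1^\top\vec\xi=0\}$ and $\Dtwo=\Done\times\mathbb R^N$.

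\subsection{Reduction to a symmetric matrix}
\label{sec:reduced}

The following statement contains Lemma~1 of Ref.~\cite{Boettcher2023} and includes the semi-definite boundary case.

\begin{lemma}\label{lem:reduction}
The equilibrium is linearly stable if and only if the reduced Jacobian
\begin{equation}
 \matr\Xi=\begin{pmatrix}-\matr\Lambda&\matr A^\top\\ \matr A&\tilde{\matr H}\end{pmatrix}
\end{equation}
is negative definite on $\Dtwo$.
If $\matr\Xi$ is not negative semi-definite, then $\matr J$ has a positive real eigenvalue.
\end{lemma}

\begin{proof}
Put $\matr W=\diag(\matr K,\matr R)^{1/2}$, $\matr S=\matr W\matr\Xi\matr W$, and $\matr\Theta=\diag(\matr T,\matr 0)$.
In $\mu\eye-\matr J$, multiply the middle block row by $\matr T$ and add $\mu$ times the middle block column to the first.
The result is
\[
 \begin{pmatrix}
 \matr 0&-\eye&\matr 0\\
 \mu^2\matr T+\mu\eye+\matr K\matr\Lambda&\ \mu\matr T+\eye\ &-\matr K\matr A^\top\\
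 -\matr R\matr A&\matr 0&\mu\eye-\matr R\tilde{\matr H}
 \end{pmatrix}.
\]
Expansion along the first $N$ rows leaves the determinant of $\mu\eye-\matr W^2\matr\Xi+\mu^2\matr\Theta$.
Conjugating by the diagonal matrix $\matr W$ gives
\begin{equation}\label{eq:key}
 \det\matr T\,\det(\mu\eye-\matr J)=\det\matr M(\mu),\qquad
 \matr M(\mu):=\mu\eye-\matr S+\mu^2\matr\Theta .
\end{equation}
We read off three facts.

(i) \emph{Zero is an algebraically simple eigenvalue of $\matr J$ if and only if $\dim\ker\matr S=1$.}
Indeed, $\det\matr M(\mu)$ has the same constant and linear coefficients as $\det(\mu\eye-\matr S)$, and $\matr S$ is symmetric.

(ii) \emph{If $\matr S$ is negative semi-definite, every eigenvalue $\mu\ne0$ of $\matr J$ has $\Re\mu<0$.}
Take a complex unit vector $\vec x$ with $\matr M(\mu)\vec x=\vec 0$, and put $\theta=\vec x^*\matr\Theta\vec x\ge0$ and $\sigma=-\vec x^*\matr S\vec x\ge0$.
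Then $\theta\mu^2+\mu+\sigma=0$.
Dividing by $\mu$ and taking real parts gives $(\theta+\sigma/|\mu|^2)\,\Re\mu=-1$.

(iii) \emph{If the largest eigenvalue $s$ of $\matr S$ is positive, $\matr J$ has an eigenvalue in $(0,s]$.}
For real $\mu$, the smallest eigenvalue of the symmetric matrix $\matr M(\mu)$ is continuous in $\mu$.
It equals $-s$ at $\mu=0$, and it is non-negative at $\mu=s$ because $s\eye-\matr S$ and $\matr\Theta$ are positive semi-definite.
Hence it vanishes somewhere in $(0,s]$.

By (i)--(iii), the equilibrium is linearly stable exactly when $\matr S$, or equivalently the congruent matrix $\matr\Xi$, is negative semi-definite with a one-dimensional kernel.
Since $\matr\Xi$ annihilates $(\vec 1,\vec 0)$, this means that $\matr\Xi$ is negative definite on the orthogonal complement $\Dtwo$ of that vector.
The last claim is (iii).
\end{proof}

\section{Explicit stability conditions}
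\label{sec:explicit}

\subsection{Separating angles and voltages}
\label{sec:schur}

We now obtain the main result, Lemma~2 of Ref.~\cite{Boettcher2023}.
The Moore--Penrose pseudoinverse of $\matr\Lambda$ is denoted by $\matr\Lambda^+$.

\begin{thm}[B\"ottcher, Rydin Gorj\~ao, and Witthaut]\label{thm:main}
Consider an equilibrium of the lossless grid \eqref{eq:model}--\eqref{eq:flows} with all $\tau_j,\kappa_j,\chi_j,E_j^\circ$ positive.
Each of the following criteria is equivalent to its linear stability.
\begin{itemize}
\item[I.] (a) $\matr\Lambda$ is positive definite on $\Done$, and (b) $\tilde{\matr H}+\matr A\matr\Lambda^+\matr A^\top$ is negative definite.
\item[II.] (a) $\tilde{\matr H}$ is negative definite, and (b) $\matr\Lambda+\matr A^\top\tilde{\matr H}^{-1}\matr A$ is positive definite on $\Done$.
\end{itemize}
If one of these four matrices is defined and is not even semi-definite of the required sign, then $\matr J$ has a positive real eigenvalue.
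\end{thm}

\begin{proof}
The quadratic form of $\matr\Xi$ is
$q(\vec\xi,\vec\epsilon)=-\vec\xi^\top\matr\Lambda\vec\xi+2\vec\epsilon^\top\matr A\vec\xi+\vec\epsilon^\top\tilde{\matr H}\vec\epsilon$.
By Lemma~\ref{lem:reduction}, stability means that $q$ is negative definite on $\Dtwo$.
Setting $\vec\epsilon=\vec 0$ or $\vec\xi=\vec 0$ shows that I(a) and II(a) are necessary.
Completing the square gives
\begin{align}
 q(\vec\xi+\matr\Lambda^+\matr A^\top\vec\epsilon,\ \vec\epsilon)
 &=-\vec\xi^\top\matr\Lambda\vec\xi+\vec\epsilon^\top(\tilde{\matr H}+\matr A\matr\Lambda^+\matr A^\top)\vec\epsilon
 &&\text{if }\matr\Lambda^+\matr\Lambda\vec\xi=\vec\xi,\label{eq:sq1}\\
 q(\vec\xi,\ \vec\epsilon-\tilde{\matr H}^{-1}\matr A\vec\xi)
 &=\vec\epsilon^\top\tilde{\matr H}\vec\epsilon-\vec\xi^\top(\matr\Lambda+\matr A^\top\tilde{\matr H}^{-1}\matr A)\vec\xi
 &&\text{if }\det\tilde{\matr H}\ne0.\label{eq:sq2}
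\end{align}
Under I(a) the first identity holds on all of $\Dtwo$, and under II(a) the second does.
Both substitutions are linear bijections of $\Dtwo$, the first because the range of $\matr\Lambda^+$ lies in $\Done$.
Given (a), the form $q$ is therefore negative definite on $\Dtwo$ if and only if (b) holds.

If one of the four matrices is not semi-definite of the required sign, then $q$ is positive at a vector of the form $(\vec\xi,\vec 0)$, $(\matr\Lambda^+\matr A^\top\vec\epsilon,\vec\epsilon)$, $(\vec 0,\vec\epsilon)$, or $(\vec\xi,-\tilde{\matr H}^{-1}\matr A\vec\xi)$, respectively.
Lemma~\ref{lem:reduction} then gives a positive eigenvalue.
\end{proof}

This finishes the proof of the main theorem.
For completeness, we derive the explicit bounds of Ref.~\cite{Boettcher2023}, one of them in corrected form.
For the rest of this section we assume, as is done there, that $N\ge2$ and $B_{j,\ell}\ge0$ for $j\ne\ell$.

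\subsection{Bounds for the voltage subsystem}

Let $b_j=\sum_{\ell=1}^N B_{j,\ell}(E_j^\circ+E_\ell^\circ)$.
The next statement contains Corollaries~1 and~2 of Ref.~\cite{Boettcher2023}.

\begin{corr}\label{cor:voltage}
If $1/\chi_j>b_j$ for all $j$, then $\tilde{\matr H}$ is negative definite.
If a non-empty set $\mathcal S$ of nodes satisfies $\sum_{j\in\mathcal S}1/(\chi_jE_j^\circ)\le\sum_{j,\ell\in\mathcal S}H_{j,\ell}$, then $\tilde{\matr H}$ is not negative definite and the equilibrium is not linearly stable.
\end{corr}

\begin{proof}
For $j\ne\ell$ we have $|H_{j,\ell}|\le B_{j,\ell}$.
Hence $H_{j,\ell}\epsilon_j\epsilon_\ell\le B_{j,\ell}(\epsilon_j^2+\epsilon_\ell^2)/2$ and $H_{j,j}\le2B_{j,j}+\sum_{k\ne j}B_{j,k}E_k^\circ/E_j^\circ$.
Summation yields
\begin{equation}\label{eq:Hbound}
 \vec\epsilon^\top\tilde{\matr H}\vec\epsilon\le\sum_{j=1}^N\frac{b_j-1/\chi_j}{E_j^\circ}\,\epsilon_j^2 ,
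\end{equation}
which proves the first claim.
For the second, the indicator vector of $\mathcal S$ violates II(a).
\end{proof}

\subsection{Bounds for the coupled system}

Let $\lambda_2$ be the smallest eigenvalue of $\matr\Lambda$ on $\Done$, the algebraic connectivity, and let $\vec v\in\Done$ be a unit eigenvector for it.

\begin{corr}\label{cor:necessary}
With $\vec y=\matr X\matr E\matr A\vec v$, every linearly stable equilibrium satisfies
\begin{equation}
 \lambda_2>\sum_{j=1}^N\chi_jE_j^\circ\,(\matr A\vec v)_j^2+\vec y^\top\matr H\vec y .
\end{equation}
\end{corr}

\begin{proof}
By Lemma~\ref{lem:reduction}, $0>q(\vec v,\vec y)=-\lambda_2+\vec y^\top\matr A\vec v+\vec y^\top\matr H\vec y$.
\end{proof}

Corollary~3 of Ref.~\cite{Boettcher2023} is the expansion of this inequality for small $\chi=\max_j\chi_j$.
In that setting $\matr E$, $\matr A$, $\matr H$ stay bounded and $\vec v=\vec v_F+\mathcal O(\chi)$ for a fixed vector $\vec v_F$.
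Dropping the last term and replacing $\vec v$ by $\vec v_F$ then costs $\mathcal O(\chi^2)$.

\begin{corr}\label{cor:sufficient}
The equilibrium is linearly stable in each of the following cases.
\begin{itemize}
\item[1.] $\lambda_2>0$ and $1/\chi_j>b_j+E_j^\circ\|\matr A\|_2^2/\lambda_2$ for all $j$.
\item[2.] $\tilde{\matr H}$ is negative definite and $\lambda_2>\|\matr A^\top\tilde{\matr H}^{-1}\matr A\|_2$.
\end{itemize}
\end{corr}

\begin{proof}
In the first case I(a) holds, and $\vec\epsilon^\top\matr A\matr\Lambda^+\matr A^\top\vec\epsilon\le\|\matr A\|_2^2\|\vec\epsilon\|^2/\lambda_2$.
Adding Eq.~\eqref{eq:Hbound} gives I(b).
In the second case II(a) is assumed, and II(b) follows from $\vec\xi^\top\matr\Lambda\vec\xi\ge\lambda_2\|\vec\xi\|^2$ on $\Done$.
\end{proof}

The second case is Corollary~5 of Ref.~\cite{Boettcher2023}.
The first is its Corollary~4, except that the preprint has $\sum_\ell B_{j,\ell}$ in place of $b_j$.
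The argument indicated there also leads to $b_j$, and the next section shows that the printed term does not suffice.

\section{Testing the conditions on two inverters}
\label{sec:test}

Take $N=2$, $B_{1,2}=1$, and $B_{1,1}=B_{2,2}=-1$.
For the set points $\omega^{\rm d}=0$, $\vec P^{\rm d}=\vec 0$, $\vec E^{\rm d}=(1,2)$, and $\vec Q^{\rm d}=(-1,2)$, the state with $\delta_j^\circ=\omega_j^\circ=0$ and $(E_1^\circ,E_2^\circ)=(1,2)$ is an equilibrium for all gains.
Here
\begin{equation}
 \matr A=\matr 0,\qquad\lambda_2=4,\qquad
 \tilde{\matr H}=\begin{pmatrix}-1/\chi_1&1\\1&-3/2-1/(2\chi_2)\end{pmatrix}.
\end{equation}

For $\chi_1=\chi_2=2$ we get $\det\tilde{\matr H}=-1/8$, so $\matr J$ has a positive eigenvalue by Theorem~\ref{thm:main}.
Yet the first condition of Corollary~\ref{cor:sufficient}, with $\sum_\ell B_{j,\ell}=0$ in place of $b_j$, would read $1/2>0$ and predict stability.

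For $\chi_1=2$ and $\chi_2=1$, the matrix $\tilde{\matr H}$ is negative semi-definite and singular.
By facts (i) and (ii), zero is a multiple eigenvalue of $\matr J$ and no eigenvalue has a positive real part.
Ref.~\cite{Boettcher2023} calls an equilibrium linearly unstable whenever a definiteness condition fails.
The example shows that on the boundary this has to mean the failure of Definition~\ref{def:stab}, which is what Theorem~\ref{thm:main} asserts.

\section{Conclusion and Discussion}

We have proved the necessary and sufficient stability conditions of Ref.~\cite{Boettcher2023} for lossless grids of any topology, with arbitrary positive gains, time constants, and equilibrium voltages.
The dynamics enter only through Eq.~\eqref{eq:key}.
Its two lowest coefficients decide whether the zero mode is simple, a scalar quadratic equation gives stability, and a sign change on a real interval gives instability.
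In contrast to the energy methods~\cite{Boettcher2023,Nishino2025}, no trajectory is studied and no stability or inertia theorem is quoted.
In contrast to the homotopy method~\cite{Bacic2026}, the zero mode is not divided out and no complex zeros are tracked or counted.

The argument relies on the symmetry of $\matr M(\mu)$ for real $\mu$.
It therefore does not replace the theorem of Ba\v{c}i\'c \textit{et al.} for devices with non-symmetric transfer matrices, and it makes no claim about grids with Ohmic losses.

\end{document}
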